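\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}

\begin{document}

\title{A Classification of the Drift Ambiguity Sets with a Common Worst Case Prior for Convex Radial Stopping Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the perpetual optimal stopping of a $d$-dimensional Brownian motion, $d\geq2$, whose drift is only known to lie in a compact convex set having the origin in its interior. We determine all such sets for which one Markovian prior is the worst case for every discount rate and every nonnegative, convex, radially symmetric payoff of polynomial growth. They are the convex hulls of fibres of the spectral maps associated with isoparametric submanifolds. The polytopes among them are orbit polytopes of finite reflection groups, the only smooth ones are balls, and some are not the convex hull of any orbit of a group of isometries. No symmetry or smoothness of the set is assumed, and the single payoff $|x|^2$ at large discount rates already forces the conclusion. For each set on the list the worst case prior is explicit and has an explicit stationary distribution. It also serves all nonnegative convex payoffs of polynomial growth which depend on the state through the spectral map.
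\end{abstract}

\noindent{\bf AMS Subject Classification:} 60G40, 60J60, 93E20, 52A20, 53C40\\

\noindent{\bf Keywords:} drift ambiguity, worst case prior, multidimensional Brownian motion, reflection groups, isoparametric submanifolds.

\section{Introduction}

A decision maker who times an irreversible action without knowing the drift of the underlying factors has two unknowns to determine: the stopping rule and the least favourable prior. In general each depends on the other, and the value solves a nonlinear free boundary problem. Many explicit solutions rest on the fact that the prior can be identified in advance, after which an ordinary stopping problem remains. With several factors the possible drifts form a convex set of arbitrary shape, and it is natural to ask which shapes allow this simplification.

The multiple priors model of Gilboa and Schmeidler (1989) was given its continuous time form by Chen and Epstein (2002). Nishimura and Ozaki (2007) and Alvarez (2007) solved monotone one-dimensional timing problems, where the worst case drift is an endpoint of the admissible interval. General theories were developed by Riedel (2009) and Cheng and Riedel (2013), and for games of control and stopping by Karatzas and Zamfirescu (2008). Christensen (2013) treated general payoffs of linear diffusions, where the worst case drift switches at a reference point. Alvarez and Christensen (2019a) solved a homogeneous two-factor problem. The starting point of the present study is Alvarez and Christensen (2019b). For a Euclidean ball of drifts they solved problems whose payoff depends on a linear form or on the distance from the origin, and they observed that the worst case dynamics may be stationary. They also considered the payoff $|x|^2$ with a square of drifts, indicated its worst case prior, and left the analysis of that problem open. For this payoff the ball and the square share a special property. Nature simply chooses the drift which decreases $|x|$ fastest, whatever the discount rate.

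Our objective is to find all compact convex sets, with the origin in their interior, for which a common worst case prior exists. The main result, Theorem \ref{main}, shows that three properties are equivalent:
\begin{itemize}
\item some Markovian prior is the worst case for the payoff $|x|^2$ at all large discount rates;
\item the myopic prior just described is the worst case at all discount rates for all nonnegative convex radial payoffs of polynomial growth;
\item the set is an \emph{isoparametric body} in the sense of Definition \ref{body}.
\end{itemize}
The ball and the cube are the two extreme types of such bodies, of rank $1$ and $d$. Others lead to rank dependent drifts and to matrix valued factors, and there are inhomogeneous examples built from Clifford algebras. For all of them we identify the worst case prior for a class of convex payoffs which in rank two or more is much larger than the radial one. We also give its stationary distribution and characterize the continuation region of the payoff $|x|^2$ by an integral equation. This covers the problem with the square and its analogue in every dimension. The classification concerns the payoffs named above. Special payoffs, such as monotone functions of one linear form, have a simple worst case prior for every ambiguity set.

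Several ingredients have predecessors. In control problems without stopping, the optimality of the myopic feedback for intervals, balls and cubes goes back to Bene\v{s} (1976), Ikeda and Watanabe (1977) and Davis and Clark (1979). The convex analysis in Section 3 comes from group majorization and spectral functions, see Eaton and Perlman (1977), Lewis (1996) and Gowda (2019). We use the structure theory of Terng (1985, 1986) as a tool. The integral equation is obtained by the method of Peskir and Shiryaev (2006) and Christensen et al.\ (2019). Isoparametric hypersurfaces are also known to arise from overdetermined problems for the heat equation, see Magnanini and Marini (2016) and Savo (2016). In our problem the unknown is an arbitrary convex set, and the submanifold, its codimension and the reflection group all have to be constructed. To the best of our knowledge, no converse of this kind was known, even for polygons.

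The paper is organized as follows. Section 2 formulates the problem. In Section 3 we introduce isoparametric bodies and find their worst case prior. In Section 4 we prove that no other set has a common worst case prior. Section 5 concludes.

\section{Underlying Dynamics and Problem Setting}

Throughout, $d\geq2$ and $\Theta\subset\R^d$ is compact and convex with $0$ in its interior. Let $X$ be the coordinate process on $C([0,\infty),\R^d)$ and let $\mathcal T$ be the set of stopping times of its right continuous filtration. A progressively measurable $\Theta$-valued density generator $\theta$ defines a prior $\mathbb Q^\theta_x$, equivalent to Wiener measure on finite horizons, under which
\[
X_t=x-\int_0^t\theta_s\,ds+B_t
\]
for a standard Brownian motion $B$. Given $r>0$ and a continuous payoff $F\geq0$ of polynomial growth, we consider
\begin{equation}\label{problem}
V_r(x)=\sup_{\tau\in\mathcal T}\inf_\theta\E^\theta_x\left[e^{-r\tau}F(X_\tau)1_{\{\tau<\infty\}}\right],\qquad C_r=\{V_r>F\}.
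\end{equation}
Since the drift is bounded, $\sup_te^{-\beta t}|X_t|^n$ is integrable under each prior for all $\beta,n>0$. This justifies the passages to the limit in time below.

A \emph{feedback} is a Borel map $\vartheta:\R^d\to\Theta$. It generates the Markovian prior with $\theta_t=\vartheta(X_t)$ and generator $\A^\vartheta=\frac12\Delta-\vartheta\cdot\nabla$. Let $V^\vartheta_r$ be the value of the ordinary stopping problem under this prior. Clearly $V_r\leq V_r^\vartheta$. We call $\vartheta$ a \emph{worst case} for $(F,r)$ if $V_r=V^\vartheta_r$ on $\R^d$.

We use the following standard facts on ordinary stopping problems (Krylov, 1980; Bensoussan and Lions, 1982; Peskir and Shiryaev, 2006). Here $p\in(d,\infty)$ is arbitrary, so that functions in $W^{2,p}_{loc}$ are $C^1$ and the It\^o--Krylov formula applies to them.
\begin{itemize}
\item[(S1)] $V_r^\vartheta$ is continuous and of polynomial growth, and it is optimal to stop on leaving $\{V_r^\vartheta>F\}$. On this set $V_r^\vartheta\in W^{2,p}_{loc}$ and $\A^\vartheta V_r^\vartheta=rV_r^\vartheta$ a.e.
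\item[(S2)] If $F(x)=|x|^2$, then $V^\vartheta_r\in W^{2,p}_{loc}(\R^d)$ and $\max\{(\A^\vartheta-r)V_r^\vartheta,F-V_r^\vartheta\}=0$ a.e. In particular $|(\A^\vartheta-r)V_r^\vartheta|\leq|(\A^\vartheta-r)F|$ a.e. Hence local $W^{2,p}$ bounds for $V_r^\vartheta$ depend only on bounds for $\vartheta$ and $r$ and on local bounds for $V_r^\vartheta$.
\item[(S3)] If $F(x)=|x|^2$ and $\vartheta=0$, then $V^0_r(x)=r^{-1}U_0(\sqrt r\,x)$. The function $U_0$ is radial, and $\{U_0>F\}$ is an open ball $\mathbb B$ of some radius $R$. In this ball $\frac12\Delta U_0=U_0$, and the radial derivative $U_0'$ is positive on $(0,R)$ (cf.\ Christensen et al., 2019, Section 4.1).
\end{itemize}

The support function of $\Theta$ and its faces are
\[
h(x)=\max_{\theta\in\Theta}\theta\cdot x,\qquad \Theta_x=\{\theta\in\Theta:\theta\cdot x=h(x)\}=\partial h(x).
\]
The \emph{myopic feedback} $\vartheta^*$ is any Borel selection $\vartheta^*(x)\in\Theta_x$. It equals $\nabla h$ a.e., so its prior does not depend on the selection. The set $\Theta_x$ is the convex hull of the limits of $\nabla h(x_n)$ along sequences $x_n\to x$ avoiding any given null set (Clarke, 1983, Theorem 2.5.1). Therefore, for a continuous vector field $\xi$ on an open set $O$,
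\begin{equation}\label{closure}
\nabla h(x)\in\Theta_{\xi(x)}\ \text{ for a.e. }x\in O\quad\Longrightarrow\quad\Theta_x\subseteq\Theta_{\xi(x)}\ \text{ for all }x\in O.
\end{equation}

\begin{lemma}\label{greedy}
Let $F(x)=|x|^2$ and let $\vartheta$ be a worst case for $(F,r)$. Then $\vartheta(x)\in\Theta_{\nabla V_r(x)}$ for a.e.\ $x\in C_r$.
\end{lemma}
\begin{proof}
Choose a feedback $\vartheta'$ with $\vartheta'\cdot\nabla V_r=h(\nabla V_r)$. By (S2), $(\A^{\vartheta'}-r)V_r\leq(\A^\vartheta-r)V_r\leq0$ a.e. The It\^o--Krylov formula gives $V_r^{\vartheta'}\leq V_r$, and so $V_r^{\vartheta'}=V_r$. By (S1), $\A^{\vartheta'}V_r=rV_r=\A^\vartheta V_r$ a.e.\ on $C_r$, which is the claim.
\end{proof}

Lemma \ref{greedy} explains why a common worst case is exceptional. The gradients of a whole family of value functions have to stay in the same normal cone of $\Theta$.

\section{Isoparametric Ambiguity Sets}

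A submanifold of $\R^d$ is \emph{isoparametric} if its normal bundle is flat and its principal curvatures along every parallel normal field are constant. Let $M$ be a compact connected isoparametric submanifold contained in a sphere centred at the origin. We allow $M$ to be a single point. Fix $x_0\in M$ and let $\Sigma=\nu_{x_0}M$ be the normal space at $x_0$. Parallel transport in the normal bundle does not depend on the path. It gives linear isometries $I_x:\Sigma\to\nu_xM$, $x\in M$, with $I_xx_0=x$. The sets
\[
M_y=\{I_xy:x\in M\},\qquad y\in\Sigma,
\]
are called \emph{leaves}. We need the following results of Terng (1985, 1986); see also Palais and Terng (1988) and the summary in Liu and Terng (2009, Section 2). They are usually stated for $M$ not contained in a hyperplane. The general case follows by splitting off a Euclidean factor.
\begin{itemize}
\item[(I1)] There are pairwise nonproportional vectors $\alpha_i\in\Sigma$ and positive integers $m_i$ such that the Jacobian of $(x,y)\mapsto I_xy$ is $\Pi(y)/\Pi(x_0)$, where
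\[
\Pi(y)=\prod_i|\alpha_i\cdot y|^{m_i}.
\]
The reflections of $\Sigma$ in the \emph{mirrors} $\alpha_i^\perp$ generate a finite group $G_0$ which preserves $\Pi$. The leaves form a partition of $\R^d$, and $M_y\cap\Sigma=G_0y$.
\item[(I2)] Each $G_0$-invariant polynomial on $\Sigma$ extends to a polynomial on $\R^d$ which is constant on the leaves. If a smooth function $u$ is constant on the leaves, then so is $\Delta u$, and on $\Sigma\cap\{\Pi\neq0\}$
\[
\Delta u=\Delta_\Sigma u+\nabla\log\Pi\cdot\nabla u.
\]
\item[(I3)] The orthogonal projection of $M_y$ onto $\nu_xM$ is $I_x\conv(G_0y)$.
\end{itemize}

\begin{definition}\label{body}
Let $G$ be a finite reflection group on $\Sigma$ which contains $G_0$ and preserves $\Pi$, and let $\Sigma_+$ be a closed chamber of $G$. The \emph{spectral map} $\lambda:\R^d\to\Sigma_+$ sends $I_xy$ to the unique point of $Gy\cap\Sigma_+$. Its \emph{rank} is $\dim\Sigma$. An \emph{isoparametric body} is a set of the form $\conv\lambda^{-1}(v)$ with $v\in\Sigma_+$.
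\end{definition}

If $M$ is a sphere, then $\lambda(x)=|x|$ and we obtain the balls. If $M$ is a point, then $\Sigma=\R^d$, $\Pi=1$, and we obtain the polytopes $\conv(Gv)$ of all finite reflection groups.

The map $\lambda$ is continuous and positively homogeneous, and $|\lambda(x)|=|x|$. The inner product of points from two $G$-orbits is largest when they lie in the same chamber. Together with (I3) this gives
\begin{equation}\label{fan}
\max\{x\cdot z:\lambda(z)=y\}=\lambda(x)\cdot y,\qquad x\in\R^d,\ y\in\Sigma_+.
\end{equation}
Thus $x\mapsto y\cdot\lambda(x)$ is the support function of $\conv\lambda^{-1}(y)$, and in particular it is sublinear.

In the rest of this section we assume that $\Theta=\conv\lambda^{-1}(v)$, so that $h=v\cdot\lambda$. We call a function \emph{spectral} if it depends on $x$ only through $\lambda(x)$. Let $\mathcal C$ be the class of nonnegative convex spectral functions of polynomial growth. Radial functions are always spectral. We write $T_tf(x)=\E f(x+B_t)$ for the heat semigroup and $T_t^*$ for the transition semigroup of the myopic prior.

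\begin{lemma}\label{commute}
(A) If $f\in\mathcal C$ and both $f$ and $h$ are differentiable at $x$, then $\nabla h(x)\in\Theta_{\nabla f(x)}$.\\
(B) $T_t\mathcal C\subseteq\mathcal C$ for all $t>0$.\\
(C) $T^*_t\mathcal C\subseteq\mathcal C$ for all $t>0$.
\end{lemma}
\begin{proof}
(A) This is the commutation argument of spectral convex analysis (cf.\ Gowda, 2019). Put $q=\nabla f(x)$. If $\lambda(z)=\lambda(x)$, then $q\cdot(z-x)\leq f(z)-f(x)=0$. By \eqref{fan}, $q\cdot x=\lambda(q)\cdot\lambda(x)$. Hence $y=\lambda(x+q)$ and $\lambda(x)+\lambda(q)$ have the same length. Sublinearity gives $|y|^2\leq y\cdot(\lambda(x)+\lambda(q))$, so the two vectors coincide. Consequently $h(x+q)=h(x)+h(q)$. Any element of $\Theta_{x+q}$ therefore belongs to both $\Theta_q$ and $\Theta_x=\{\nabla h(x)\}$.

(B) Only the spectral property needs proof. By (I2) and the $G$-invariance of $\Pi$, the Laplacian maps spectral polynomials to spectral polynomials, and hence so does $T_t$. For such a polynomial $P$ and $a>0$, completing the square gives
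\[
T_t\big(e^{-a|\cdot|^2}P\big)(x)=c_1e^{-c_2|x|^2}(T_sP)(c_3x)
\]
with positive constants $s,c_1,c_2,c_3$. This function is spectral. The functions $e^{-a|\cdot|^2}P$ span an algebra which vanishes nowhere and, by (I2), separates the points of $\Sigma_+$. By the Stone--Weierstrass theorem, $T_tf$ is spectral for every continuous spectral $f$ vanishing at infinity. Radial cutoffs extend this to $\mathcal C$.

(C) For $\delta>0$ let $\delta\theta_0$ be the point of $\delta\Theta$ nearest to $x$, and put $j_\delta(x)=x-\delta\theta_0$. Then $\theta_0\in\Theta_z$ for $z=j_\delta(x)$. If $f\in\mathcal C\cap C^1$, part (A) and \eqref{closure} give $\theta_0\in\Theta_{\nabla f(z)}$. Thus, for all $\theta\in\Theta$,
\[
f(x-\delta\theta)\geq f(z)+\delta(\theta_0-\theta)\cdot\nabla f(z)\geq f(z).
\]
So $f\circ j_\delta=\min_{\theta\in\Theta}f(\cdot-\delta\theta)$. This function is convex, and its Legendre transform is the sum of $\delta h$ and the transform of $f$. By \eqref{fan} the Legendre transform preserves the spectral property. It follows that $f\circ j_\delta\in\mathcal C$.

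Now let $X$ follow the myopic prior with driving Brownian motion $B$, put $\delta=t/n$, and define
\[
Z_0=x,\qquad Z_{(i+1)\delta}=j_\delta(Z_{i\delta})+B_{(i+1)\delta}-B_{i\delta}.
\]
The transition operator of this chain is $f\mapsto(T_\delta f)\circ j_\delta$. Hence $x\mapsto\E f(Z_t)$ belongs to $\mathcal C$ whenever $f$ does. Interpolate by $dZ_s=-\theta^n_sds+dB_s$, where for $i\delta\leq s<(i+1)\delta$
\[
\theta^n_s=\delta^{-1}\big(Z_{i\delta}-j_\delta(Z_{i\delta})\big)\in\Theta_{j_\delta(Z_{i\delta})}.
\]
On these intervals $|Z_s-j_\delta(Z_{i\delta})|\leq\eta_n$, where $\eta_n\to0$ by the uniform continuity of $B$ on $[0,t]$. The monotonicity of $\partial h$ yields
\[
\frac{d}{ds}|Z_s-X_s|^2=-2(Z_s-X_s)\cdot\big(\theta_s^n-\vartheta^*(X_s)\big)\leq2\eta_n\operatorname{diam}\Theta.
\]
Thus $Z_t\to X_t$. Dominated convergence gives $\E f(Z_t)\to T_t^*f(x)$, and so $T_t^*f\in\mathcal C$.
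\end{proof}

\begin{theorem}\label{sufficient}
Let $\Theta=\conv\lambda^{-1}(v)$ be an isoparametric body, $F\in\mathcal C$ and $r>0$.\\
(A) The myopic feedback is a worst case for $(F,r)$, the value $V_r$ belongs to $\mathcal C$, and the exit time $\tau^*$ from $C_r$ is optimal in \eqref{problem}.\\
(B) Under the myopic prior $X$ is reversible, with stationary density proportional to $e^{-2h(x)}$. The corresponding density of $\lambda(X)$ on $\Sigma_+$ is proportional to $\Pi(y)e^{-2v\cdot y}$.
\end{theorem}
\begin{proof}
Write $V^*=V_r^{\vartheta^*}$. Restrict stopping to the multiples of $\delta=2^{-n}$ not exceeding $n$. The resulting value is obtained by iterating $f\mapsto\max(F,e^{-r\delta}T^*_\delta f)$, starting from $F$. It lies in $\mathcal C$ by Lemma \ref{commute}. These values increase to $V^*$, so $V^*\in\mathcal C$.

By (S1) and Lemma \ref{commute}(A), almost everywhere on $\{V^*>F\}$ and for every $\theta\in\Theta$,
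\[
\tfrac12\Delta V^*-\theta\cdot\nabla V^*-rV^*=h(\nabla V^*)-\theta\cdot\nabla V^*\geq0.
\]
Let $\tau^*$ be the exit time from this set. The It\^o--Krylov formula and localization give $V^*(x)\leq\E_x^\theta[e^{-r(\tau^*\wedge t)}V^*(X_{\tau^*\wedge t})]$ for every density generator $\theta$. Letting $t\to\infty$, we find
\[
V^*(x)\leq\inf_\theta\E_x^\theta\left[e^{-r\tau^*}F(X_{\tau^*})1_{\{\tau^*<\infty\}}\right]\leq V_r(x)\leq V^*(x),
\]
which proves (A). For (B), note that $\A^{\vartheta^*}=\frac12e^{2h}\operatorname{div}(e^{-2h}\nabla\,\cdot\,)$ and that $h(x)\geq c|x|$ for some $c>0$. The last statement follows from the Jacobian in (I1).
\end{proof}

Theorem \ref{sufficient} removes the nonlinearity and lowers the dimension from $d$ to the rank of $\lambda$. In the part of the continuation region which lies in the open chamber, the value solves the linear equation
\[
\frac12\Delta_\Sigma V_r+\sum_i\frac{m_i\,\alpha_i\cdot\nabla V_r}{2\,\alpha_i\cdot y}-v\cdot\nabla V_r=rV_r.
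\]
In rank one this is the Bessel equation with constant drift of Alvarez and Christensen (2019b).

\subsection{Rank Dependent, Matrix Valued and Inhomogeneous Examples}

Let $M$ be a point and let $G$ consist of the sign changes of the coordinates. Then $\Theta=\prod_i[-v_i,v_i]$ and $\vartheta_i^*(x)=v_i\sgn x_i$. The spectral functions are those which are even in each coordinate.

If $G$ also contains the permutations, then $\lambda(x)$ is the decreasing rearrangement of $(|x_1|,\dots,|x_d|)$. Nature pushes the factor with the $i$th largest modulus towards zero at speed $v_i$. The choice $v=(\kappa,0,\dots,0)$ gives the $\ell^1$ ball, for which only the most extreme factor is affected. Rank dependent dynamics, similar to the Atlas models of Banner et al.\ (2005), are thus the worst case for payoffs such as $(\max_i|x_i|-K)^+$.

If $\R^d$ is a space of real rectangular matrices, the vector of singular values is a spectral map. The operator norm ball of radius $\kappa$ corresponds to $v=(\kappa,\dots,\kappa)$. Here $h$ is $\kappa$ times the nuclear norm, and $\vartheta^*(x)=\kappa UV^T$ when $x=UDV^T$ is a reduced singular value decomposition.

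Finally, let $M$ be one of the inhomogeneous isoparametric hypersurfaces of a sphere constructed by Ferus et al.\ (1981), and let $G=G_0$, a dihedral group of order eight. Then $\Theta=\conv M$ is an isoparametric body of rank two with the origin in its interior. Its set of extreme points is $M$. It is therefore not the convex hull of an orbit of any group of isometries.

\subsection{Quadratic Payoff}

Let $F(x)=|x|^2$, let $g_r(x,y)$ be the $r$-Green kernel of the myopic prior, and put
\[
f(x)=(r-\A^{\vartheta^*})F(x)=r|x|^2+2h(x)-d.
\]

\begin{theorem}\label{integral}
Let $\Theta$ be an isoparametric body. Then $C_r$ is bounded and star-shaped, it contains $\{f<0\}$, and
\[
V_r(x)=|x|^2-\int_{C_r}g_r(x,y)f(y)\,dy.
\]
Up to null sets, $C_r$ is the only bounded open set $D\supseteq\{f<0\}$ satisfying
\begin{equation}\label{inteq}
\int_Dg_r(x,y)f(y)\,dy=0\qquad\text{for all }x\in\partial D.
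\end{equation}
\end{theorem}
\begin{proof}
Boundedness follows from $V_r\leq V^0_r$ and (S3). For $s\geq1$, Brownian scaling identifies $s^{-2}V_r(sx)$ with the value at $x$ for the ambiguity set $s\Theta\supseteq\Theta$ and the discount rate $s^2r$. Hence $V_r(sx)\leq s^2V_r(x)$, so $C_r$ is star-shaped. By Theorem \ref{sufficient}, $V_r=V_r^{\vartheta^*}$. Dynkin's formula in small balls gives $\{f<0\}\subseteq C_r$. By (S2), $w=V_r-F$ has compact support and satisfies $(\A^{\vartheta^*}-r)w=f1_{C_r}$. This proves the representation, and \eqref{inteq} for $D=C_r$.

Next we check that $\partial C_r$ is a null set. At almost every zero $x$ of the $W^{2,p}$ function $w$ we have $w(y)=o(|y-x|^2)$. If $x\in\partial C_r$ and $f(x)>0$, then $\Delta w\geq c>0$ in the part of $C_r$ near $x$. The nondegeneracy lemma for obstacle problems (Petrosyan et al., 2012, Chapter 3) then gives $\sup_{|y-x|\leq\delta}w\geq c\delta^2/(2d)$ for small $\delta$. Since $\{f=0\}$ is null, the claim follows.

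Let $D$ be another solution and put $w_D=-\int_Dg_r(\cdot,y)f(y)dy$. By the strong Markov property, $w_D=0$ outside $D$, and $F+w_D$ is the expected payoff from stopping on leaving $D$. Hence $z=w-w_D$ is nonnegative, has compact support, and satisfies
\[
(\A^{\vartheta^*}-r)z=f1_{C_r\setminus D}-f1_{D\setminus C_r},
\]
with $f\geq0$ on both sets. On the connected set $\R^d\setminus\overline{C_r}$ the function $z$ is a supersolution which vanishes far from the origin. By the strong maximum principle it vanishes on all of this set, and so $D\setminus C_r$ is null. Then $z$ is a subsolution on $\R^d$. Thus $z=0$, and $C_r\setminus D$ is null as well.
\end{proof}

For the cube $[-\kappa,\kappa]^d$ the moduli of the coordinates are independent reflected Brownian motions with drift $-\kappa$. Their transition density is (Harrison, 1985, Chapter 1)
\[
q_t(a,b)=n_t(b-a+\kappa t)+e^{-2\kappa b}n_t(a+b-\kappa t)+2\kappa e^{-2\kappa b}\int_{a+b-\kappa t}^\infty n_t(s)\,ds,
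\]
where $n_t$ is the centred normal density with variance $t$. For sets symmetric in each coordinate, \eqref{inteq} becomes
\[
\int_{D\cap\R_+^d}\int_0^\infty e^{-rt}\prod_{i=1}^dq_t(x_i,y_i)\Big(r|y|^2+2\kappa\sum_{i=1}^dy_i-d\Big)dt\,dy=0,\qquad x\in\partial D\cap\R_+^d.
\]
For $d=2$ this is the type of characterization proposed in Alvarez and Christensen (2019b, Section 4.2).

\section{General Ambiguity Sets}

We now return to an arbitrary ambiguity set and prove that Section 3 exhausts the possibilities.

\begin{theorem}\label{main}
Let $d\geq2$ and let $\Theta\subset\R^d$ be compact and convex with $0$ in its interior. The following statements are equivalent.
\begin{itemize}
\item[(A)] There is a feedback which is a worst case for the payoff $|x|^2$ at all sufficiently large discount rates.
\item[(B)] The myopic feedback is a worst case for every $r>0$ and every nonnegative, convex, radially symmetric payoff of polynomial growth.
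\item[(C)] $\Theta$ is an isoparametric body.
\end{itemize}
\end{theorem}

Theorem \ref{sufficient} shows that (C) implies (B), and (B) trivially implies (A). \emph{We assume (A) in the five lemmas below.} The first two convert it into a condition on harmonic polynomials. The remaining three construct the subspace $\Sigma$, the submanifold $M$ and the group $G$.

For $x\neq0$ put
\[
N(x)=\{z:\Theta_x\subseteq\Theta_z\},\qquad L(x)=\spn N(x).
\]
The set $N(x)$ is an intersection of normal cones of $\Theta$. It is therefore a convex cone containing $x$, with nonempty interior in $L(x)$. It depends only on the direction of $x$, and
\begin{equation}\label{cones}
L(x)\perp\Theta_x-\Theta_x,\qquad L(z)\subseteq L(x)\ \text{ for }z\in N(x)\setminus\{0\}.
\end{equation}

\begin{lemma}\label{first}
Let $w$ solve the Dirichlet problem
\begin{equation}\label{dirichlet}
\tfrac12\Delta w-w=-U_0'(|x|)\,h(x/|x|)\ \text{ in }\mathbb B,\qquad w=0\ \text{ on }\partial\mathbb B.
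\end{equation}
Then $\nabla w(x)\in L(x)$ for all $x\in\mathbb B\setminus\{0\}$.
\end{lemma}
\begin{proof}
Let $F(x)=|x|^2$ and let $\vartheta$ be a worst case for all $r\geq r_0$. For $r_0\leq r<r'$,
\[
0\leq V_r(x)-V_{r'}(x)\leq(r'-r)\,\E_x^\vartheta\big[\sup\nolimits_tte^{-r_0t}|X_t|^2\big].
\]
Together with the bounds in (S2), this shows that $r\mapsto V_r$ is continuous in $C^1_{loc}$.

We first show that $\vartheta$ is myopic on $C_{r_0}$. By Lemma \ref{greedy}, for all $x$ outside a null set we have $\vartheta(x)\in\Theta_{\nabla V_r(x)}$ for every rational $r>r_0$ with $x\in C_r$. Take such an $x\in C_{r_0}\setminus\{0\}$ and let $r^*=\sup\{r:x\in C_r\}>r_0$. This number is finite because $C_r\subseteq r^{-1/2}\mathbb B$. The nonnegative $C^1$ function $V_{r^*}-F$ vanishes at $x$, so $\nabla V_{r^*}(x)=2x$. Letting $r\uparrow r^*$ gives $\vartheta(x)\in\Theta_x$. Thus $\vartheta=\nabla h$ a.e.\ on $C_{r_0}$. Lemma \ref{greedy} and \eqref{closure} now yield
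\begin{equation}\label{incone}
\nabla V_r(x)\in N(x)\qquad\text{for all }r\geq r_0,\ x\in C_r\setminus\{0\}.
\end{equation}

Put $\varepsilon=r^{-1/2}$ and $U_\varepsilon(x)=rV_r(\varepsilon x)$. Then $F\leq U_\varepsilon\leq U_0$ and
\[
\max\left\{\tfrac12\Delta U_\varepsilon-\varepsilon\vartheta(\varepsilon x)\cdot\nabla U_\varepsilon-U_\varepsilon,\ F-U_\varepsilon\right\}=0\quad\text{a.e.}
\]
By (S2), $U_\varepsilon$ is bounded in $W^{2,p}(\mathbb B)$. The function $w_\varepsilon=(U_0-U_\varepsilon)/\varepsilon$ vanishes on $\partial\mathbb B$. In $\mathbb B$ it satisfies
\[
\tfrac12\Delta w_\varepsilon-w_\varepsilon\geq-\vartheta(\varepsilon x)\cdot\nabla U_\varepsilon\geq-c,
\]
with $c$ independent of $\varepsilon$. The maximum principle gives $0\leq w_\varepsilon\leq c(R^2-|x|^2)$. In particular $U_\varepsilon\to U_0$ in $C^1(\overline{\mathbb B})$ as $\varepsilon\to0$.

Each compact subset of $\mathbb B$ therefore lies in $\{U_\varepsilon>F\}$ for small $\varepsilon$. There $\frac12\Delta w_\varepsilon-w_\varepsilon=-h(\nabla U_\varepsilon)$ by Lemma \ref{greedy}. Interior estimates, the barrier above and uniqueness in \eqref{dirichlet} show that $w_\varepsilon\to w$ in $C^1_{loc}(\mathbb B)$. For fixed $x\in\mathbb B\setminus\{0\}$ and small $\varepsilon$, both $\nabla U_0(x)$ and, by \eqref{incone}, $\nabla U_\varepsilon(x)$ lie in $N(x)$. So $\nabla w_\varepsilon(x)\in L(x)$, and we pass to the limit.
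\end{proof}

Let $S$ be the unit sphere. Let $h_l$ be the component of $h|_S$ in the eigenspace of $-\Delta_S$ with eigenvalue $\mu_l=l(l+d-2)$. Then $P_l(x)=|x|^lh_l(x/|x|)$ is a harmonic polynomial. Define
\[
\mathcal H=\{|x|^2,P_1,P_2,\dots\},\qquad E(x)=\spn\{\nabla P(x):P\in\mathcal H\}.
\]

\begin{lemma}\label{harmonic}
$E(x)\subseteq L(x)$ for all $x\neq0$.
\end{lemma}
\begin{proof}
The right side of \eqref{dirichlet} is Lipschitz, so $w\in C^2(\overline{\mathbb B})$. Let $w_l(\rho)$ be the component of degree $l$ of $\omega\mapsto w(\rho\omega)$. For $l\geq1$ we have $w_l=O(\rho)$ and $w_l'=O(1)$ as $\rho\to0$, and
\[
(\rho^{d-1}w_l')'-(\mu_l\rho^{d-3}+2\rho^{d-1})w_l=-2\rho^{d-1}U_0'\,h_l,\qquad w_l(R)=0.
\]
Take $\zeta\in(0,d-1)$ and write $\zeta=a(a-d+2)$ with $a\in(d-2,d-1)$. Let $\phi$ solve
\[
(\rho^{d-1}\phi')'=(\zeta\rho^{d-3}+2\rho^{d-1})\phi,\qquad\phi(R)=0,\quad\phi'(R)=-1.
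\]
Then $\phi>0$ on $(0,R)$. The origin is a regular singular point with smaller exponent $-a$, so $\phi=O(\rho^{-a})$ and $\phi'=O(\rho^{-a-1})$. Since $a<d-1$, the boundary terms in Green's identity vanish, and we get
\[
(\mu_l-\zeta)\int_0^Rw_l\,\phi\,\rho^{d-3}d\rho=c_\zeta h_l,\qquad c_\zeta=2\int_0^RU_0'\,\phi\,\rho^{d-1}d\rho\in(0,\infty).
\]
In other words,
\[
\int_0^R\big(w(\rho\,\cdot)-w_0(\rho)\big)\phi(\rho)\rho^{d-3}d\rho=c_\zeta(-\Delta_S-\zeta)^{-1}(h-h_0).
\]
The integral converges in $C^1(S)$, because its first factor is $O(\rho)$ in that space.

Fix $\omega\in S$ and $z\perp L(\omega)$. Then $z$ is tangent to $S$ at $\omega$. By Lemma \ref{first}, the derivative of the left side at $\omega$ in the direction $z$ is zero. Hence
\[
\zeta\mapsto\partial_z\big[(-\Delta_S-\zeta)^{-1}(h-h_0)\big](\omega)
\]
vanishes on $(0,d-1)$. This function is meromorphic on $\mathbb C$, since the resolvent is meromorphic as an operator from $L^p(S)$ to $W^{2,p}(S)\subset C^1(S)$. It therefore vanishes identically, and so does its residue $-\partial_zh_l(\omega)$ at $\mu_l$. Thus $\nabla P_l(\omega)\in L(\omega)$. Homogeneity and $x\in L(x)$ complete the proof.
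\end{proof}

From now on only Lemma \ref{harmonic} is used. Put $u_t=T_th$. By the Funk--Hecke formula, the expansion of $\omega\mapsto u_t(\rho\omega)$ in spherical harmonics has the form $\sum_lc_l(t,\rho)h_l(\omega)$. It converges in $C^1(S)$, as $u_t$ is smooth. Since also $\nabla u_t=T_t\nabla h$, we have
\begin{equation}\label{heat}
\nabla u_t(x)\in\Theta\cap E(x),\qquad x\neq0.
\end{equation}
Moreover, since $u_t\to h$ uniformly as $t\to0$,
\begin{equation}\label{determined}
P(x)=P(x')\text{ for all }P\in\mathcal H\quad\Longrightarrow\quad u_t(x)=u_t(x')\text{ and }h(x)=h(x').
\end{equation}

Call a linear subspace \emph{invariant} if each of the maps $\nabla P$, $P\in\mathcal H$, sends it into itself. Every $L(x)$ is invariant. Indeed, by Lemma \ref{harmonic} and \eqref{cones}, the polynomial map $\nabla P$ sends $N(x)\setminus\{0\}$ into $L(x)$, and this set has interior points in $L(x)$. Let $\Sigma(x)$ be the smallest invariant subspace containing $x$. Then
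\[
E(x)\subseteq\Sigma(x)\subseteq L(x),\qquad x\neq0.
\]
Put $k=\max_x\dim\Sigma(x)$.

\begin{lemma}\label{polytope}
Let $\Sigma=\Sigma(x)$ have dimension $k$, and let $\pi$ be the orthogonal projection onto $\Sigma$. Then $K=\pi\Theta$ is a polytope contained in $\Theta$, and $E(y)=\Sigma$ for some $y\in\Sigma\setminus\{0\}$.
\end{lemma}
\begin{proof}
Let $\mathcal V$ be the smallest linear space of polynomial maps $\R^d\to\R^d$ which contains the identity and is closed under $\Phi\mapsto\nabla P\circ\Phi$, $P\in\mathcal H$. Then $\Sigma(y)=\{\Phi(y):\Phi\in\mathcal V\}$ for every $y$. Choose $k$ members of $\mathcal V$ whose values at $x$ form a basis of $\Sigma$. Their values form a basis at all $y\in\Sigma$ outside the zero set $Z$ of a nonzero polynomial on $\Sigma$, and we may assume $0\in Z$. Hence
\[
\Sigma=\Sigma(y)\subseteq L(y),\qquad y\in\Sigma\setminus Z.
\]

Fix such a $y$. By \eqref{cones}, $\pi\Theta_y$ consists of a single point $v(y)$. This means that $h|_\Sigma$, the support function of $K$, is differentiable at $y$ with gradient $v(y)$. In particular $v$ is continuous on $\Sigma\setminus Z$. By convexity, any limit point of $\nabla u_t(y)$ as $t\to0$ belongs to $\Theta_y$. By \eqref{heat} it also belongs to $E(y)\subseteq\Sigma$, so it equals $v(y)$. Thus
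\begin{equation}\label{vertex}
v(y)\in\Theta_y\cap E(y),\qquad y\in\Sigma\setminus Z.
\end{equation}
Since $\Sigma\setminus Z$ is dense, $K$ is the closed convex hull of the points $v(y)$. Hence $K\subseteq\Theta$.

If $z\in N(y)$, then $v(y)\in\Theta_z$, and so for all $\theta\in K$
\[
\pi z\cdot v(y)=z\cdot v(y)=h(z)\geq z\cdot\theta=\pi z\cdot\theta.
\]
The normal cone of $K$ at $v(y)$ therefore contains $\pi N(y)$, which spans $\pi L(y)=\Sigma$. So this cone has interior points in $\Sigma$. Normal cones at distinct points have disjoint interiors, and it follows that $v$ takes only countably many values. Being continuous, $v$ is constant on each component of $\Sigma\setminus Z$. This semialgebraic set has finitely many components, so $K$ is a polytope.

Finally, let $y_1\neq0$ maximize $\dim E(y)$ over $\Sigma\setminus\{0\}$. Choose $Q_1,\dots,Q_n\in\mathcal H$ whose gradients at $y_1$ form a basis of $E(y_1)$. Let $v_1$ be the value of $v$ on one component of $\Sigma\setminus Z$. At each point $y$ of that component the vectors $\nabla Q_i(y)$ are either dependent or a basis of $E(y)$. By \eqref{vertex}, in both cases
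\[
v_1\wedge\nabla Q_1(y)\wedge\dots\wedge\nabla Q_n(y)=0.
\]
This polynomial identity extends to $\Sigma$, whence $v_1\in E(y_1)$. Consequently $K\subseteq E(y_1)$. As $K$ has interior points in $\Sigma$, we conclude that $E(y_1)=\Sigma$.
\end{proof}

\begin{lemma}\label{iso}
There is a compact connected isoparametric submanifold $M$ of codimension $k$, contained in a sphere centred at the origin, such that $\nu_xM=\Sigma(x)$ for all $x\in M$. The functions $h$, $u_t$ and $P\in\mathcal H$ are constant on its leaves.
\end{lemma}
\begin{proof}
By Lemma \ref{polytope} there are $Q_1=|x|^2,Q_2,\dots,Q_k\in\mathcal H$ whose gradients are independent at some point. The range of $Q=(Q_1,\dots,Q_k)$ has interior points, so by Sard's theorem it contains a regular value. Let $M$ be a component of the corresponding level set. It is a compact submanifold of a sphere. For $x\in M$ the $k$-dimensional space $\nu_xM$ is spanned by the vectors $\nabla Q_i(x)\in\Sigma(x)$. Hence it equals $\Sigma(x)$.

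Since $\Sigma(x)$ is invariant and contains $x$, the Hessian $D^2Q_i(x)$ maps $\Sigma(x)$ into itself. By symmetry it also maps $T_xM$ into itself. The fields $\nabla Q_i$ thus form a global parallel frame of the normal bundle. We can therefore fix $x_0\in M$ and define $\Sigma$ and $I_x$ as in Section 3. For $y\in\Sigma$, the derivative of $x\mapsto I_xy$ along $M$ lies in $T_xM$, whereas $\nabla P(I_xy)\in\Sigma(x)$ by invariance. Hence
\begin{equation}\label{leafwise}
P(I_xy)=P(y),\qquad P\in\mathcal H,\ x\in M,\ y\in\Sigma.
\end{equation}

The principal curvatures are now handled by the classical argument with parallel submanifolds. For $y$ near $x_0$ the map $(x,y)\mapsto I_xy$ is a local diffeomorphism with Jacobian
\[
J(x,y)=\det\big(\mathrm{Id}-A_{I_x(y-x_0)}\big),
\]
where $A$ denotes the shape operator at $x$. In these coordinates the $x$- and $y$-directions are orthogonal, and the metric in the $y$-directions is Euclidean. By \eqref{leafwise},
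\[
(\Delta P)(I_xy)=\Delta_\Sigma P(y)+\nabla_y\log J(x,y)\cdot\nabla P(y).
\]
The left side is constant for every $P\in\mathcal H$, and the vectors $\nabla P(y)$ span $\Sigma$ for $y$ near $x_0$. So $\nabla_y\log J$ does not depend on $x$. As $J(x,x_0)=1$, neither does $J$. The characteristic polynomial of the shape operator along each parallel normal field is therefore constant, and $M$ is isoparametric. The last assertion follows from \eqref{leafwise} and \eqref{determined}.
\end{proof}

We attach to this $M$ the objects $\Sigma$, $\Pi$ and $G_0$ of Section 3, and we let $K$ be the polytope of Lemma \ref{polytope} in $\Sigma$. It is $G_0$-invariant. Its vertices may still belong to several $G_0$-orbits, and the last lemma supplies the missing reflections.

\begin{lemma}\label{edge}
Let $k\geq2$. Let $[v_-,v_+]$ be an edge of $K$, written as $v_\pm=\bar v\pm ae$ with $|e|=1$ and $a>0$. Then the reflection $\sigma$ of $\Sigma$ in the hyperplane $H=\Sigma\cap e^\perp$ preserves $\Pi$ and $K$, and it exchanges $v_-$ and $v_+$.
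\end{lemma}
\begin{proof}
The vectors of $\Sigma$ which expose precisely this edge form a nonempty relatively open subset $H_0$ of $H$. If $\sigma$ preserves $K$, then it maps the edge to itself, because it fixes $H_0$. It then exchanges the endpoints. If $H$ is a mirror, then $\sigma\in G_0$ and we are done. We therefore assume that $H$ is not a mirror.

For $y\in H_0$ we have $v_\pm\in\Theta_y$, and hence $e\perp L(y)$. By Lemma \ref{harmonic} the polynomials $\partial_eP$ vanish on $H_0$, and therefore on $H$. Together with \eqref{heat} this gives
\begin{equation}\label{neumann}
\partial_eP=0\quad\text{and}\quad\partial_eu_t=0\qquad\text{on }H.
\end{equation}

\emph{Step 1: the profile of $u_t$ near $H$.} Let $y_0\in H_0$ lie on no mirror, and write $s=e\cdot y$. Near $y_0$ in $\Sigma$ we have $h(y)=\bar v\cdot y+a|s|$. The map $(x,y)\mapsto I_xy$ is a local diffeomorphism at $(x_0,y_0)$, and the $y$-component of its inverse has derivative $\pi$ at $y_0$. Since $h$ is constant on leaves, its directional derivative at $y_0$ is $z\mapsto\bar v\cdot z+a|e\cdot z|$ on all of $\R^d$. For fixed $b>0$ we conclude that, as $t\to0$,
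\[
\frac{u_{tb}(y_0+\sqrt t\,\xi)-h(y_0)}{\sqrt t}\longrightarrow\bar v\cdot\xi+a\,\E|e\cdot(\xi+B_b)|.
\]
These functions of $\xi$ are convex and smooth, so their gradients converge locally uniformly. Taking $\xi=0$ and using \eqref{neumann}, we obtain $\bar v\cdot e=0$. Thus $h=h\circ\sigma$ near $y_0$ in $\Sigma$, and
\begin{equation}\label{profile}
\partial_eu_{tb}(y_0+\sqrt t\,\xi)\longrightarrow a\erf\big(e\cdot\xi/\sqrt{2b}\big)
\end{equation}
locally uniformly in $\xi$. For $\xi\in\Sigma$ the same limit holds for $\tilde u_t=u_t\circ\sigma$.

\emph{Step 2: $\sigma$ preserves $\Pi$.} The function $D=\log\Pi-\log\Pi\circ\sigma$ is analytic near $y_0$ in $\Sigma$ and vanishes on $H$. Suppose that it does not vanish identically. Then $D=s^jg$, where $j\geq1$ and $g$ is analytic and not identically zero on $H$. After moving $y_0$ slightly within $H_0$ we may assume that $g(y_0)\neq0$.

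Let $O\subset\Sigma$ be a small ball centred at $y_0$. By (I2), the function $\psi(t,y)=u_t(y)-\tilde u_t(y)$ satisfies in $O$
\[
\partial_t\psi=\tfrac12\Delta_\Sigma\psi+\tfrac12\nabla\log\Pi\cdot\nabla\psi+\tfrac12\nabla D\cdot\nabla\tilde u_t,\qquad\psi(0,\cdot)=0.
\]
Both $\psi$ and $\partial_e\psi$ vanish on $H$. Let $Y$ be Brownian motion in the half-space $\{s\geq0\}$ of $\Sigma$, with drift $\frac12\nabla\log\Pi$ and normal reflection at $H$. Start it at $y_0$ and stop it at its exit time $\tau$ from $O$. The local time term in It\^o's formula vanishes, and so
\begin{equation}\label{duhamel}
0=\psi(t,y_0)=\E\big[\psi(t-\tau,Y_\tau)1_{\{\tau<t\}}\big]+\frac12\,\E\int_0^{t\wedge\tau}(\nabla D\cdot\nabla\tilde u_{t-t'})(Y_{t'})\,dt'.
\end{equation}
The first expectation is $O(e^{-c/t})$ for some $c>0$. As $\nabla\tilde u$ is bounded,
\[
\nabla D\cdot\nabla\tilde u=js^{j-1}g\,\partial_e\tilde u+O(s^j).
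\]
The process $t^{-1/2}(Y_{tb}-y_0)$, $0\leq b\leq1$, has moments of all orders bounded uniformly for small $t$. It converges in law to a driftless reflected Brownian motion. By \eqref{profile}, the second expectation in \eqref{duhamel} is therefore
\[
t^{(j+1)/2}\left(j\,a\,g(y_0)\int_0^1\E\Big[|\beta_b|^{j-1}\erf\Big(\frac{|\beta_b|}{\sqrt{2(1-b)}}\Big)\Big]db+o(1)\right),
\]
where $\beta$ is a linear Brownian motion. The integral is positive, which contradicts \eqref{duhamel} for small $t$. Hence $D=0$ near $y_0$. Since $\Pi^2$ is a polynomial, $\Pi\circ\sigma=\Pi$ on $\Sigma$.

\emph{Step 3: $\sigma$ preserves $K$.} Let $P\in\mathcal H$ and put $q=P-P\circ\sigma$ on $\Sigma$. Since $\Delta P$ is constant, (I2) and Step 2 give $\Delta_\Sigma q+\nabla\log\Pi\cdot\nabla q=0$ near $y_0$. If $q\neq0$, write $q=s^n\hat q$ with $\hat q|_H\not\equiv0$. By \eqref{neumann}, $n\geq2$. The coefficient of $s^{n-2}$ in the equation is then $n(n-1)\hat q|_H$, a contradiction. So $P\circ\sigma=P$ on $\Sigma$ for all $P\in\mathcal H$. By \eqref{determined}, $h\circ\sigma=h$ on $\Sigma$, that is, $\sigma K=K$.
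\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It remains to derive (C) from (A). If $k=1$, then $M$ is a sphere, $h$ is radial, and $\Theta$ is a ball. Let $k\geq2$, and let $G$ be generated by $G_0$ and the reflections of Lemma \ref{edge}. This reflection group preserves $\Pi$. It also preserves the $k$-dimensional polytope $K$, so it is finite. Since the edge graph of a polytope is connected, $G$ acts transitively on the vertices of $K$.

Let $\lambda$ be the associated spectral map and let $v$ be the vertex in $\Sigma_+$. By Lemma \ref{iso},
\[
h(I_xy)=h(y)=\max_{g\in G}gv\cdot y=v\cdot\lambda(I_xy),\qquad x\in M,\ y\in\Sigma.
\]
The leaves cover $\R^d$, so $h=v\cdot\lambda$. By \eqref{fan}, $\Theta=\conv\lambda^{-1}(v)$.
\end{proof}

Theorem \ref{main} reduces the question to a well understood class of submanifolds. An irreducible compact isoparametric submanifold of rank one is a sphere, and in rank two it is an isoparametric hypersurface of a sphere. In higher rank it is a principal orbit of the isotropy representation of a symmetric space (Thorbergsson, 1991).

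\subsection{Polytopes, Smooth Sets and Low Dimensions}

For the ambiguity sets most often used in applications the criterion is elementary.

\begin{corollary}
Let $\Theta$ be as in Theorem \ref{main}.\\
(A) If $\Theta$ is a polytope, the statements of the theorem hold if and only if its vertices form one orbit of a finite reflection group.\\
(B) If $\Theta$ is strictly convex or has a $C^1$ boundary, they hold if and only if it is a Euclidean ball centred at the origin. In particular, they hold for a centred $\ell^p$ ball exactly when $p\in\{1,2,\infty\}$.\\
(C) For $d=2$ they hold exactly for centred discs and the polygons in (A). For $d=3$ they hold exactly for centred balls, centred right circular cylinders and the polytopes in (A).
\end{corollary}
\begin{proof}
Let $\Theta=\conv\lambda^{-1}(v)$ have rank $k$. By (I3), both the section $\Theta\cap\Sigma$ and the projection $\pi\Theta$ equal the $k$-dimensional polytope $\conv(Gv)$.

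(A) The fibre $\lambda^{-1}(v)$ lies on a sphere, so all its points are extreme. If $\Theta$ is a polytope, each connected leaf $M_{gv}$ is thus a single point, and $I_xgv=gv$ for all $x\in M$. Since $Gv$ spans $\Sigma$, we get $x=I_xx_0=x_0$. So $M$ is a point and $\Theta=\conv(Gv)$.

(B) If $k\geq2$, then $\partial\Theta$ contains a segment, and $\Theta$ has more than one supporting hyperplane at $v$. Hence $k=1$.

(C) Apart from $k=1$ and $k=d$, only the case $d=3$, $k=2$ is left. Then $M$ is a circle and its axis is the only mirror. A reflection of $\Sigma$ preserving $\Pi$ is the reflection in this axis or in its perpendicular. So $\conv(Gv)$ is a rectangle and $\Theta$ is a cylinder.

In each case the converse follows directly from Definition \ref{body}.
\end{proof}

For example, if $\Theta$ is an ellipse other than a disc, or a parallelogram other than a rectangle, then no Markovian prior is the worst case for the payoff $|x|^2$ at all large discount rates. The pessimistic belief of the decision maker necessarily depends on her impatience.

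\section{Conclusions}

We determined the compact convex drift sets, with the origin in their interior, for which the nonnegative convex radial payoffs of polynomial growth have one Markovian worst case prior at all discount rates. These sets are the isoparametric bodies, and the quadratic payoff alone detects them. The tractability of the ball and of the cube, and the stationary behaviour which they produce for such payoffs, thus have a common geometric explanation. The same explanation yields further models in which the problem under ambiguity is an ordinary stopping problem in a chamber of a reflection group.

Some questions remain open. Theorem \ref{sufficient} uses convexity, and it would be useful to extend it to spectral payoffs which are merely increasing in the majorization order. The converse uses an isotropic payoff, and we do not know whether an anisotropic quadratic payoff can have a worst case prior independent of the discount rate for a set outside our list. Finally, for sets close to an isoparametric body it would be of interest to estimate the loss caused by planning against the myopic prior.

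\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alvarez E., L. H. R. (2007). Knightian uncertainty, $\kappa$-ignorance, and optimal timing. Discussion paper, Aboa Centre for Economics.

Alvarez E., L. H. R. and Christensen, S. (2019a). A solvable two-dimensional optimal stopping problem in the presence of ambiguity. arXiv:1905.05429.

Alvarez E., L. H. R. and Christensen, S. (2019b). A class of solvable multidimensional stopping problems in the presence of Knightian uncertainty. arXiv:1907.04046.

Banner, A. D., Fernholz, R. and Karatzas, I. (2005). Atlas models of equity markets. \emph{Ann. Appl. Probab.} 15, 2296--2330.

Bene\v{s}, V. E. (1976). Full ``bang'' to reduce predicted miss is optimal. \emph{SIAM J. Control Optim.} 14, 62--84.

Bensoussan, A. and Lions, J.-L. (1982). \emph{Applications of Variational Inequalities in Stochastic Control}. North-Holland.

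Chen, Z. and Epstein, L. (2002). Ambiguity, risk, and asset returns in continuous time. \emph{Econometrica} 70, 1403--1443.

Cheng, X. and Riedel, F. (2013). Optimal stopping under ambiguity in continuous time. \emph{Math. Financ. Econ.} 7, 29--68.

Christensen, S. (2013). Optimal decision under ambiguity for diffusion processes. \emph{Math. Methods Oper. Res.} 77, 207--226.

Christensen, S., Crocce, F., Mordecki, E. and Salminen, P. (2019). On optimal stopping of multidimensional diffusions. \emph{Stochastic Process. Appl.} 129, 2561--2581. arXiv:1611.00959.

Clarke, F. H. (1983). \emph{Optimization and Nonsmooth Analysis}. Wiley.

Davis, M. H. A. and Clark, J. M. C. (1979). On ``predicted miss'' stochastic control problems. \emph{Stochastics} 2, 197--209.

Eaton, M. L. and Perlman, M. D. (1977). Reflection groups, generalized Schur functions, and the geometry of majorization. \emph{Ann. Probab.} 5, 829--860.

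Ferus, D., Karcher, H. and M\"unzner, H. F. (1981). Cliffordalgebren und neue isoparametrische Hyperfl\"achen. \emph{Math. Z.} 177, 479--502.

Gilboa, I. and Schmeidler, D. (1989). Maxmin expected utility with non-unique prior. \emph{J. Math. Econom.} 18, 141--153.

Gowda, M. S. (2019). Optimizing certain combinations of spectral and linear/distance functions over spectral sets. arXiv:1902.06640.

Harrison, J. M. (1985). \emph{Brownian Motion and Stochastic Flow Systems}. Wiley.

Ikeda, N. and Watanabe, S. (1977). A comparison theorem for solutions of stochastic differential equations and its applications. \emph{Osaka J. Math.} 14, 619--633.

Karatzas, I. and Zamfirescu, I.-M. (2008). Martingale approach to stochastic differential games of control and stopping. \emph{Ann. Probab.} 36, 1495--1527.

Krylov, N. V. (1980). \emph{Controlled Diffusion Processes}. Springer.

Lewis, A. S. (1996). Group invariance and convex matrix analysis. \emph{SIAM J. Matrix Anal. Appl.} 17, 927--949.

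Liu, X. and Terng, C.-L. (2009). The mean curvature flow for isoparametric submanifolds. \emph{Duke Math. J.} 147, 157--179. arXiv:0706.3550.

Magnanini, R. and Marini, M. (2016). The Matzoh Ball Soup Problem: a complete characterization. \emph{Nonlinear Anal.} 131. arXiv:1505.02638.

Nishimura, K. G. and Ozaki, H. (2007). Irreversible investment and Knightian uncertainty. \emph{J. Econom. Theory} 136, 668--694.

Palais, R. S. and Terng, C.-L. (1988). \emph{Critical Point Theory and Submanifold Geometry}. Lecture Notes in Mathematics 1353, Springer.

Peskir, G. and Shiryaev, A. (2006). \emph{Optimal Stopping and Free-Boundary Problems}. Birkh\"auser.

Petrosyan, A., Shahgholian, H. and Uraltseva, N. (2012). \emph{Regularity of Free Boundaries in Obstacle-Type Problems}. American Mathematical Society.

Riedel, F. (2009). Optimal stopping with multiple priors. \emph{Econometrica} 77, 857--908.

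Savo, A. (2016). Heat flow, heat content and the isoparametric property. \emph{Math. Ann.} 366. arXiv:1406.2835.

Terng, C.-L. (1985). Isoparametric submanifolds and their Coxeter groups. \emph{J. Differential Geom.} 21, 79--107.

Terng, C.-L. (1986). Convexity theorem for isoparametric submanifolds. \emph{Invent. Math.} 85, 487--492.

Thorbergsson, G. (1991). Isoparametric foliations and their buildings. \emph{Ann. of Math.} 133, 429--446.

\endgroup
\end{document}
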